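\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{The almost everywhere convergence rate of acceptance-rejection with low-discrepancy sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The acceptance-rejection method can be driven by a low-discrepancy sequence. A heuristic from the 1990s predicts an error of order $N^{-\gamma}$ after $N$ proposals in dimension $s$, where $\gamma=\frac12+\frac1{2(s+1)}$. We prove this prediction for every low-discrepancy sequence and almost every target, in the following sense. Fix a smooth product proposal and a smooth positive density on a compact box. Let the target range over an exponential family through this density, with two parameters per coordinate and a curvature condition. Then, for almost every value of the parameters and of the envelope constant, the star discrepancy of the accepted points is at most $N^{-\gamma+\eps}$ for all large $N$, and at least $N^{-\gamma-\eps}$ for all $N$ outside a set of density zero. The lower bound does not need compactness, and it applies to the beta and gamma families with a fixed proposal. For these targets the accepted points are therefore not a low-discrepancy sequence, which answers a question of Nguyen and \"{O}kten. An example shows that the upper bound can fail when one parameter is removed. Both bounds are derived, in all dimensions, from the sharp local smoothing estimate in $2+1$ dimensions.
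\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{CONVERGENCE RATE OF ACCEPTANCE-REJECTION}{CONVERGENCE RATE OF ACCEPTANCE-REJECTION}

\section{Introduction}\label{intro}

The quasi-Monte Carlo (QMC) method replaces random samples by a low-discrepancy sequence. For integrands of bounded variation, this improves the error from $N^{-1/2}$ to nearly $N^{-1}$. Such sequences are built for the uniform distribution, so in most simulations they must first be transformed. Inversion of the marginal distribution functions preserves the discrepancy, but it can be expensive. Acceptance-rejection needs only density evaluations, but it cuts the unit cube along a curved surface, and the Koksma-Hlawka inequality then gives no information.

Nguyen and \"{O}kten \cite{NO} showed that acceptance-rejection remains consistent when it is driven by a low-discrepancy sequence. Their beta and gamma generators were much faster than inversion and fitted the target far better than pseudorandom samples. They left the rate open. In particular, they noted that it was unknown whether the accepted points have discrepancy $O(N^{-1}(\log N)^s)$.

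What rate should one expect? For a target in $\R^s$ the driver sequence has dimension $d=s+1$. About $N^{1-1/d}$ of its first $N$ points lie within distance $N^{-1/d}$ of the acceptance surface. If these points fell on either side independently, the error would be of order
\begin{equation}\label{gamma}
N^{-\gamma},\qquad \gamma=\frac12+\frac1{2d}.
\end{equation}
This heuristic appears in Morokoff and Caflisch \cite{MC} for indicator functions and in Wang \cite{wang} for acceptance-rejection. A deterministic sequence, however, offers no independence.

The exponent $\gamma$ is known as an upper bound when independence is built into the points. See Zhu and Dick \cite{ZDstrat} for stratified samples, He and Wang \cite{HW} for scrambled nets, and the survey \cite{owen}. For deterministic nets and pseudo-convex densities, Zhu and Dick \cite{ZD} obtained $O(N^{-1/d})$. For $s=1$, densities with nonvanishing curvature and certain Kronecker sequences, they obtained $O(N^{-2/3}\log N)$ in \cite{ZDone}, building on \cite{BCGT}. They also showed in \cite{ZD} that every point set has discrepancy at least of order $N^{-2/(d+1)}$ for some concave density. That density depends on the point set, and hence on $N$.

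The exponent $\gamma$ also occurs in mean square results over families of sets, such as Kendall's theorem for lattices \cite{kendall} and the lower bounds of Beck \cite{beck} and Alexander \cite{alexander}. But a mean square lower bound need not describe a typical set. For half-planes the root mean square discrepancy is always at least of order $N^{-3/4}$, while the mean can be $O(N^{-1}(\log N)^2)$ \cite{BC}.

In this paper we show that $\gamma$ is the exact exponent for \emph{every} low-discrepancy sequence and \emph{almost every} member of a smooth exponential family on a compact box, subject to a curvature condition (Theorem \ref{main}). The proposal is fixed, and the envelope constant counts as one of the parameters. The upper bound holds for all large $N$, and the lower bound holds outside a set of $N$ of density zero. Thus no low-discrepancy sequence has a better or a worse exponent than another on a typical target. We use nothing about the sequence except its star discrepancy.

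The main analytic input is the sharp local smoothing estimate of Guth, Wang and Zhang \cite{GWZ}, in the form given by Gao, Liu, Miao and Xi \cite{GLMX}. Applying it one coordinate at a time gives a fourth moment bound in every dimension, which controls all boxes and all sample sizes at once. For the lower bound, the usual moment comparison would give a large error only on a parameter set of measure $N^{-\eps}$. We obtain almost every parameter by proving that a sum of squares of localized errors concentrates. That step adapts the Fourier support argument of \cite[Lemma 1.4]{GWZ} and the high-low method of Guth, Solomon and Wang \cite{GSW}.

\section{The acceptance-rejection algorithm}\label{algo}

Let $s\ge1$ and $d=s+1$. We call $\omega_n=(u_n,v_n)\in(0,1)^s\times(0,1)$, $n\geq1$, a \emph{low-discrepancy sequence} if its star discrepancy satisfies
\begin{equation}\label{ld}
D^*(\omega_1,\dots,\omega_N)=O(N^{-1+\eps})\quad\text{for every }\eps>0.
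\end{equation}
The Halton, Sobol', Faure and Niederreiter sequences satisfy this bound \cite{nied}.

Let $J=J_1\times\dots\times J_s$ be a product of open intervals. The proposal is a density $g(x)=\prod g_i(x_i)$ on $J$, with marginal distribution functions $G_i$, and $G^{-1}$ denotes coordinatewise inversion. The target has density $f$ and distribution function $F$. Given an envelope constant $C\ge\sup f/g$, put $h=f/(Cg)$.

\medskip
\noindent{\bf Algorithm 1: QMC acceptance-rejection \cite{NO}.}
\begin{enumerate}
\item Take a low-discrepancy sequence $(u_n,v_n)$.
\item For $n=1,\dots,N$, set $x_n=G^{-1}(u_n)$, and accept $x_n$ if $v_n\le h(x_n)$.
\end{enumerate}
\medskip

Let $\kappa(N)$ be the number of accepted points and $F_{\kappa(N)}$ their empirical distribution function. Their $F$-star discrepancy is
\[
D_N=\sup_x|F_{\kappa(N)}(x)-F(x)|.
\]
We also measure the error on smooth integrands. Fix an integer $k\ge1$ and a compact box $J_0\subset J$ with nonempty interior, and let
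\[
e_N=\sup_w\Big|\int w\,dF_{\kappa(N)}-\int w\,dF\Big|.
\]
Here $w$ runs over the $C^\infty$ functions supported in $J_0$ whose derivatives of order at most $k$ are bounded by $1$. For $k=s$, integration by parts gives
\begin{equation}\label{eD}
e_N\le\int_{J_0}|F_{\kappa(N)}-F|\,dx\le|J_0|\,D_N,
\end{equation}
where $|\cdot|$ applied to a set denotes Lebesgue measure.

We consider the acceptance functions
\begin{equation}\label{family}
h_\theta(x)=\frac{f_0(x)}{g(x)}\,e^{\varphi_\theta(x)},\qquad
\varphi_\theta(x)=a+\sum_{i=1}^s\big(b_iS_i(x_i)+c_iT_i(x_i)\big),
\end{equation}
with $\theta=(a,b,c)\in\R^{2s+1}$. Let $\Theta$ be the interior of the set of $\theta$ for which $h_\theta\le1$ on $J$. The target is proportional to $f_0e^{\varphi_\theta}$. So $(b,c)$ selects a member of an exponential family, and $a$ selects the envelope constant. The function $f_0$ need not be a product. We use two assumptions.

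\medskip
\noindent{\bf (A)} The functions $f_0$ and $g_i$ are positive and $C^\infty$. The functions $S_i,T_i$ are $C^\infty$ and satisfy, everywhere on $J_i$,
\begin{equation}\label{curv}
S_i'\ne0,\qquad S_i'T_i''-S_i''T_i'\ne0.
\end{equation}

\noindent{\bf (B)} The box $J$ is bounded. The functions $\log(f_0/g)$, $S_i$, $T_i$ extend smoothly to neighborhoods of the closures of their domains, and (\ref{curv}) holds on these closures.
\medskip

For example, $S_i(x)=x$ and $T_i(x)=x^2$ satisfy (\ref{curv}). Hence every smooth positive density on $[0,1]^s$, with the uniform proposal, lies in a family satisfying (A) and (B).

\begin{theorem}\label{main}
Fix any low-discrepancy sequence, assume {\rm(A)}, and let $\gamma$ be as in $(\ref{gamma})$. For almost every $\theta\in\Theta$, Algorithm 1 with $h=h_\theta$ has the following properties for every $\eps>0$.
\begin{enumerate}
\item[{\rm(i)}] We have $D_N\ge N^{-\gamma-\eps}$ and $e_N\ge N^{-\gamma-\eps}$ for all $N$ outside a set of natural density zero, and for all sufficiently large powers of two.
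\item[{\rm(ii)}] If {\rm(B)} also holds, then $D_N\le N^{-\gamma+\eps}$ for all sufficiently large $N$.
\end{enumerate}
\end{theorem}

The exceptional null set depends on the sequence. Since $k$ is arbitrary, part (i) shows that smoother integrands do not improve the worst case exponent. The theorem is proved in Section \ref{bounds}. In the rest of this section we set up the proof.

\subsection{Coordinates and notation}
Let $K=J_0$ for part (i), and $K=\overline J$ for part (ii). We use an affine function of $S_i$ as a new increasing coordinate on $J_i$. This leaves $D_N$ unchanged, changes $e_N$ by a bounded factor, and changes $\theta$ linearly. So we may assume
\[
K=[0,1]^s,\qquad S_i(x)=x,\qquad T_i''\ne0.
\]
Put $\psi=\log(f_0/g)$ on $K$. We extend $\psi$ from $K$ to a function in $C_c^\infty(\R^s)$, and $T_i$ from $[0,1]$ to a smooth function on $\R$ with $T_i''\neq0$.

Fix closed cubes $\Theta_0$ and $\Theta_1\subset\Theta$, with $\Theta_0$ in the interior of $\Theta_1$, such that no $c_i$ vanishes on $\Theta_1$. Countably many such $\Theta_0$ cover almost all of $\Theta$, so it suffices to treat $\theta\in\Theta_0$.

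We always take $N$ large. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$. We write $X\lessapprox Y$ if $X\le C_\eps N^\eps Y$ for every $\eps>0$. The constants may depend on the sequence and on all fixed data. They do not depend on $N$, on $\theta$, or on the boxes and scales that vary with $N$.

For $x_n\in K$ set
\[
y_n=\log v_n-\psi(x_n),\qquad z_n=(x_n,y_n).
\]
Then $x_n$ is accepted exactly when $y_n\le\varphi_\theta(x_n)$. Let $v_0$ be half the minimum of $h_\theta(x)$ over $\Theta_1\times K$. Points over $K$ with $v_n\le v_0$ are always accepted. The remaining points over $K$ are compared with the image of Lebesgue measure, which is
\[
dm=f_0(x)e^y\,dx\,dy\quad\text{on}\quad\{x\in K,\ \log v_0<y+\psi(x)<0\}.
\]
For each $\theta\in\Theta_1$, this region contains a vertical neighborhood of fixed size of the graph of $\varphi_\theta$ over $K$. For a box $B\subset K$ and an interval of integers $I\subset[1,N]$, define
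\[
\nu_{B,I}=\sum_{n\in I,\ x_n\in B,\ v_n>v_0}\delta_{z_n}-(\#I)\,m|_{B\times\R}.
\]

Call a signed measure $\nu$ on $\R^d$ \emph{balanced} if it is supported in a fixed compact set, its total variation satisfies $\|\nu\|\le2N$, and $|\nu(E)|\lessapprox1$ whenever $E$ is a box in the coordinates $(x,y+\psi(x))$. These coordinates are monotone functions of the separate coordinates of $(u,v)$. So by (\ref{ld}) all $\nu_{B,I}$ are balanced, with uniform constants. We need the following form of the Koksma-Hlawka inequality.

\begin{lemma}\label{KH}
If $\nu$ is balanced and $\Phi\in C_c^\infty(\R^d)$, then
\[
\Big|\int\Phi\,d\nu\Big|\lessapprox\sum_{|\alpha|\le d}\|\partial^\alpha\Phi\|_1.
\]
\end{lemma}
\begin{proof}
Write $\Phi(x,t-\psi(x))$ as the integral of its mixed derivative $\partial_{x_1}\cdots\partial_{x_s}\partial_t$ over an orthant. Apply Fubini's theorem and the bound for boxes. The chain rule bounds the $L^1$ norm of the mixed derivative by a constant times the stated sum.
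\end{proof}

When $\Phi$ is not compactly supported, we first multiply it by a fixed cutoff.

\section{Local smoothing}\label{smoothing}

We quote the case $p=4$ of \cite[Theorem 1.4]{GLMX}, which extends the theorem of \cite{GWZ} on the wave equation. Below, $W^{t,4}$ is the Bessel potential space.

\begin{theorem}[Gao, Liu, Miao and Xi]\label{LS}
Let
\[
\mathcal F\Phi(\theta)=\int_{\R^2}e^{i\phi(\theta,\xi)}A(\theta,\xi)\widehat\Phi(\xi)\,d\xi,\qquad\theta\in\R^3.
\]
Here $A$ is a symbol of order $\mu$ with compact support in $\theta$, and the real phase $\phi$ is smooth for $\xi\neq0$ and homogeneous of degree one in $\xi$. Assume the following at each point $(\theta,\xi_0)$ of the support of $A$.
\begin{enumerate}
\item The matrix $\partial^2_{\theta\xi}\phi$ has rank $2$.
\item If $\mathbf n$ is a unit normal at $\xi_0$ to the cone $\xi\mapsto\partial_\theta\phi(\theta,\xi)$, then $\partial^2_{\xi\xi}\langle\partial_\theta\phi,\mathbf n\rangle$ has rank $1$ at $\xi_0$.
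\end{enumerate}
Then $\|\mathcal F\Phi\|_{L^4(\R^3)}\le C_\eps\|\Phi\|_{W^{\mu+\eps,4}(\R^2)}$ for every $\eps>0$.
\end{theorem}

We apply this to integration over the acceptance surfaces,
\[
\cA\Phi(\theta)=\int_{\R^s}\Phi(x,\varphi_\theta(x))\,dx.
\]

\begin{lemma}\label{avg}
Let $\Phi\in C^\infty(\R^d)$ be supported in a fixed compact set. Let $\lambda\ge1$, $\cD=\lambda^{-1}\partial_y$, and $p\in\{2,4\}$. Then for every $\eps>0$,
\[
\|\cA\cD^s\Phi\|_{L^p(\Theta_1)}\le C_\eps\lambda^{-s/2+\eps}\sum_{j=0}^s\|\cD^j\Phi\|_p.
\]
\end{lemma}
\begin{proof}
First let $s=1$. We let $(b,c)$ range over a compact rectangle on which $c\ne0$, and let $a$ range over $\R$. Only bounded values of $a$ contribute.

For $p=2$, fix $c$ and apply Plancherel's theorem in $a$ and then in $b$. With $\widetilde\Phi$ the Fourier transform in $y$ alone, we get
\[
\iint|\cA\partial_y\Phi|^2\,da\,db\lesssim\iint|t|\,|\widetilde\Phi(x,t)|^2\,dx\,dt\lesssim\|\Phi\|_2\|\partial_y\Phi\|_2.
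\]
This implies the claim.

For $p=4$, insert a fixed cutoff in $x$ and use Fourier inversion. The integral in $x$ has phase $x\xi_1+\varphi_\theta(x)\xi_2$. Since $cT''\ne0$, there is at most one critical point $x_*(\theta,\xi)$. It is nondegenerate, and $\partial_{\xi_1}x_*\ne0$. By stationary phase, up to a smoothing operator, $\cA$ has the form in Theorem \ref{LS} with $\mu=-1/2$ and
\[
\phi=x_*\xi_1+\varphi_\theta(x_*)\xi_2,\qquad\partial_\theta\phi=\xi_2\,(1,x_*,T(x_*)).
\]
The symbol is supported where $|\xi_1|\lesssim|\xi_2|$. The first rank condition holds because $(\xi_2,x_*)$ are local coordinates for $\xi$. The Hessian in the second condition is a nonzero multiple of $\xi_2T''(x_*)\,\nabla_\xi x_*\otimes\nabla_\xi x_*$, which has rank one. By Theorem \ref{LS} and interpolation, for $0<\eps<1/2$,
\[
\|\cA\cD\Phi\|_4\lesssim\|\cD\Phi\|_{W^{-1,4}}^{1/2-\eps}\|\cD\Phi\|_4^{1/2+\eps}\lesssim\lambda^{-1/2+\eps}(\|\Phi\|_4+\|\cD\Phi\|_4).
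\]

For general $s$, let
\[
\cA_i\Phi=\int\Phi\big(\dots,x_i,\dots,y+b_ix_i+c_iT_i(x_i)\big)\,dx_i.
\]
This operator replaces the variable $x_i$ by $(b_i,c_i)$. It commutes with $\cD$, and it keeps the support in $y$ bounded. Moreover $\cA\cD^s=(\cA_1\cD)\cdots(\cA_s\cD)$, with $y$ renamed $a$ at the end. Apply the case $s=1$ to each factor, with the other variables frozen, and use Fubini's theorem.
\end{proof}

For an integer $L$, a \emph{kernel of order $L$} is a real function $\rho\in C_c^\infty(-1,1)$ with $\int\rho=1$ and $\int t^j\rho(t)\,dt=0$ for $1\le j\le L$. For $x\in\R^s$ we write $\rho(x)=\prod\rho(x_i)$. By Taylor's theorem,
\begin{equation}\label{taylor}
\ell^{-s}\int\rho\Big(\frac{x-x'}\ell\Big)\Psi(x)\,dx=\Psi(x')+O\big(\ell^L\sup|\nabla^L\Psi|\big),
\end{equation}
where the supremum is over the cube $x'+[-\ell,\ell]^s$.

\begin{lemma}\label{moment}
Let $\nu$ be balanced and $\lambda\ge N^{1/(2d)}$. Let $\eta\in C^\infty(\R)$ be supported in $[-2,2]$, with vanishing moments of orders $0,\dots,s-1$. Put
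\[
X(\theta)=\int\eta\big(\lambda(y-\varphi_\theta(x))\big)\,d\nu(x,y).
\]
Then for $p\in\{2,4\}$ and every $\eps>0$,
\[
\|X\|_{L^p(\Theta_1)}^p\le C_\eps\lambda^{ps/2-d+\eps}\|\nu\|.
\]
The constant is uniform over any family of such $\eta$ whose derivatives of each order are uniformly bounded.
\end{lemma}
\begin{proof}
Let $\ell=\lambda^{-1-\eps}$, and let $\rho$ be a kernel of large order $L$. The $s$-fold primitive of $\eta$ is supported in $[-2,2]$. Using it in place of $\eta$, up to sign, gives a compactly supported $\Phi$ with
\[
\cD^s\Phi(x,y)=\int\rho\Big(\frac{x-x'}\ell\Big)\eta\big(\lambda(y'-y)\big)\,d\nu(x',y').
\]
By (\ref{taylor}), $X=\ell^{-s}\cA\cD^s\Phi+O(\lambda^{-\eps L}\|\nu\|)$. Since $\|\nu\|\le2\lambda^{2d}$, the $p$th power of the error is $O(\lambda^{-1}\|\nu\|)$ for large $L$. This is acceptable because $ps/2-d\geq-1$.

For $j\le s$, Lemma \ref{KH} gives $\|\cD^j\Phi\|_\infty\lessapprox\ell^{-d}\ell^s\lambda^{-1}=\lambda^\eps$. Also $\|\cD^j\Phi\|_1\lesssim\lambda^{-d}\|\nu\|$. Hence $\|\cD^j\Phi\|_p^p\lesssim\lambda^{-d+4\eps}\|\nu\|$. Apply Lemma \ref{avg} and rename $\eps$.
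\end{proof}

To pass to indicator functions, take a kernel $\rho$ of order $L\ge s$ and put
\[
\Xi(t)=\int_t^\infty\rho,\qquad\eta(t)=\Xi(2t)-\Xi(t).
\]
This $\eta$ is supported in $[-1,1]$, and its moments of order less than $L$ vanish. For every $\lambda_0>0$,
\begin{equation}\label{expand}
\one_{\{t\le0\}}=\Xi(\lambda_0t)+\sum_{\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots}\eta(\lambda t)\qquad(t\ne0),
\end{equation}
with uniformly bounded partial sums. For almost every $\theta$, no $z_n$ lies on the graph of $\varphi_\theta$. For these $\theta$ we may put $t=y-\varphi_\theta(x)$ and integrate (\ref{expand}) term by term against $\nu_{B,I}$.

\section{Error bounds}\label{bounds}

\subsection{The upper bound}

Assume (A) and (B). Let
\[
E_N(\theta)=\max_{n\le N}\ \sup_B\Big|\#\{j\le n:x_j\in B,\ v_j\le h_\theta(x_j)\}-n\int_Bh_\theta g\Big|,
\]
where $B$ runs over the boxes in $K$ anchored at the origin.

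\begin{theorem}\label{upper}
We have $\|E_N\|_{L^2(\Theta_0)}\lessapprox N^{s/(2d)}=N^{1-\gamma}$.
\end{theorem}
\begin{proof}
We may take $N$ to be a power of two. By monotonicity, at a cost of $O(1)$ we may assume that $G(B)$ is a half-open box with vertices in $N^{-1}\mathbb Z^s$. The points with $v_j\le v_0$ contribute an error $\lessapprox1$.

We use the dyadic decomposition of Rademacher and Menshov. The set $G(B)\times\{1,\dots,n\}$ is a disjoint union of products of dyadic intervals, with at most one product of each shape. There are $(1+\log_2N)^d$ shapes. Fix one, and let $\nu_R$ run over the measures $\nu_{B',I}$ that belong to the products $R$ of this shape. These products are disjoint, so $\sum_R\|\nu_R\|\le2N$. It suffices to bound the $L^2(\Theta_0)$ norm of
\[
\max_R\big|\nu_R\{y\le\varphi_\theta(x)\}\big|.
\]

Use (\ref{expand}) with $\lambda_0=N^{1/(2d)}$. By Lemma \ref{KH}, the first term contributes $\lessapprox\lambda_0^{d-1}=N^{s/(2d)}$ for every $R$ and $\theta$. Let $X_{R,\lambda}$ be the contribution of $\eta(\lambda t)$. We bound the maximum over $R$ by the $\ell^p$ norm and apply Lemma \ref{moment}, with $p=4$ and with $p=2$. This gives
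\[
\big\|\max_R|X_{R,\lambda}|\big\|_{L^2(\Theta_0)}\lesssim\lambda^\eps\min\big\{(N\lambda^{s-1})^{1/4},\ (N/\lambda)^{1/2}\big\}.
\]
Both expressions in the minimum equal $N^{s/(2d)}$ at $\lambda=N^{1/d}$. Use the first for $\lambda\le N^{1/d}$ and the second for $\lambda>N^{1/d}$, and sum over $\lambda$.
\end{proof}

{\em Proof of Theorem \ref{main}(ii).} By Chebyshev's inequality and the Borel-Cantelli lemma, for almost every $\theta\in\Theta_0$ we have $E_N\le N^{1-\gamma+\eps/2}$ for all large powers of two $N$. For $N/2<n\le N$ we have $D_n\le2E_N/\kappa(n)$ and $\kappa(n)\gtrsim n$. Now let $\eps$ tend to zero along a sequence. \endproof

\subsection{The lower bound}

We now assume only (A), and $K=J_0$.

\begin{theorem}\label{lower}
For every $\eps>0$ there is an $\eps'>0$ such that
\[
\big|\{\theta\in\Theta_0:e_N(\theta)<N^{-\gamma-\eps}\}\big|\lesssim N^{-\eps'}.
\]
\end{theorem}

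The idea is to raise the acceptance surface by an amount $\tau$ slightly smaller than the typical spacing $N^{-1/d}$. About $N\tau$ more points are then accepted. We show that, for most $\theta$, they change a vector of localized errors by at least a constant times $\sqrt{N\tau}$. So this vector cannot be small both before and after the change.

{\em Scales.} Let $\eps_0=\min\{1/(10d^2),\,\eps/(2k+2d)\}$ and $\delta=1/\lceil N^{\eps_0}\rceil$. Let $H$ be the largest power of two not exceeding $\delta^{-1/(250d)}$. Put
\[
\tau_1=N^{-1/d}\delta^{s/d}H^{-4},\qquad\text{and let }\tau\in[\tau_1,H\tau_1].
\]
All estimates below are uniform in $\tau$. For large $N$,
\begin{equation}\label{scales}
H^{-4d}\le N\tau^d\delta^{-s}\le H^{-3d},\qquad
\delta\le N^{1/d}\tau\le\delta^{1/2}H^{-3},\qquad N^{-1/d}\le\delta^{2d}.
\end{equation}
Fix $L\ge s$ so large that $H^{-L}\le N^{-10}$, and fix a kernel $\rho$ of order $L$.

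Let $\mathcal P$ be the set of $n\le N$ with $x_n\in K$ and $v_n>v_0$. Put $\nu=\sum_{n\in\mathcal P}\delta_{z_n}-Nm$. The density of $m$ is bounded above and below on its region. Applying Lemma \ref{KH} to a bump function gives, for every $z$,
\begin{equation}\label{balls}
\#\{n\in\mathcal P:|z_n-z|\le t\}\lessapprox1+Nt^d\qquad(0<t\le1).
\end{equation}

{\em Localized errors.} Divide $K$ into $\delta^{-s}$ cubes $Q=x_Q+[0,\delta)^s$. Fix a nonzero real $w\in C_c^\infty((0,1)^s)$, with $|w|\le1$, that is orthogonal to all polynomials of degree less than $L$. Put $w_Q(x)=w((x-x_Q)/\delta)$. Taylor's theorem gives
\begin{equation}\label{mean}
\int w_Qf_0e^{\varphi_\theta}\,dx=O(\delta^L)=O(N^{-10})\qquad(\theta\in\Theta_1).
\end{equation}
Since $\|\partial_1\cdots\partial_sw_Q\|_1\lesssim1$, the argument of Lemma \ref{KH} shows that the measures $w_Q\nu$ are balanced. Also $\sum_Q\|w_Q\nu\|\le2N$.

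Let $\mathbf e$ be the unit vector in the direction of the parameter $a$. Define
\[
Z_Q(\theta)=\sum_{n\le N,\ x_n\text{ accepted}}w_Q(x_n),
\]
and, for $\theta\in\Theta_0$,
\[
Y_Q(\theta)=Z_Q(\theta+\tau\mathbf e)-Z_Q(\theta)=\sum_{n\in\mathcal P}w_Q(x_n)\one_{(0,\tau]}(y_n-\varphi_\theta(x_n)).
\]

We replace $\one_{(0,\tau]}$ by a smooth function with vanishing moments. Let
\[
\zeta_\lambda(t)=\Xi(\lambda(t-\tau))-\Xi(\lambda t),\qquad\zeta=\zeta_{H/\tau}-\zeta_{1/(H\tau)}.
\]
The function $\zeta_\lambda$ is the convolution of $\one_{(0,\tau]}$ with $\lambda\rho(\lambda\,\cdot)$. Hence $\zeta$ is supported in $[-2H\tau,2H\tau]$, its moments of order less than $L$ vanish, and for every $j\geq0$,
\begin{equation}\label{zeta}
|\zeta^{(j)}|\lesssim(H/\tau)^j,\qquad|\widehat\zeta(t)|\lesssim\tau(1+\tau|t|/H)^{-j},\qquad\|\zeta-\one_{(0,\tau]}\|_2^2\lesssim\tau/H.
\end{equation}
For all $\theta\in\R^{2s+1}$, put
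\[
X_Q(\theta)=\sum_{n\in\mathcal P}w_Q(x_n)\,\zeta(y_n-\varphi_\theta(x_n)).
\]

\begin{lemma}\label{replace}
We have $\sum_Q\|Y_Q-X_Q\|^2_{L^2(\Theta_0)}\lessapprox N\tau/H$.
\end{lemma}
\begin{proof}
Integrating $(\one_{(0,\tau]}-\zeta)(y-\varphi_\theta(x))$ in $y$ against the density of $m$ gives a bounded constant times $f_0e^{\varphi_\theta}$. So by (\ref{mean}), up to $O(N^{-9})$, the difference $Y_Q-X_Q$ is the integral of this function against $w_Q\nu$.

Choose $\lambda_0\in[N^{1/(2d)},2N^{1/(2d)})$ such that $\lambda_0\tau$ is an integer power of two. With $\lambda$ running over $\lambda_0,2\lambda_0,\dots$, we have, except at $0$ and $\tau$,
\[
\one_{(0,\tau]}-\zeta=\zeta_{\lambda_0}+\sum_{\lambda<1/(H\tau)}(\zeta_{2\lambda}-\zeta_\lambda)+\sum_{\lambda\ge H/\tau}(\zeta_{2\lambda}-\zeta_\lambda).
\]
Here $(\zeta_{2\lambda}-\zeta_\lambda)(t)=\eta(\lambda(t-\tau))-\eta(\lambda t)$. We estimate each contribution in the norm $(\sum_Q\|\cdot\|^2_{L^2(\Theta_0)})^{1/2}$.

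By Lemma \ref{KH}, $\zeta_{\lambda_0}$ contributes $\lessapprox\delta^{-s/2}\tau\lambda_0^d$. This is $\lesssim(N\tau/H)^{1/2}$ by (\ref{scales}).

A term of the first sum equals $\lambda\tau\,\tilde\eta(\lambda t)$, where the difference quotient $\tilde\eta$ satisfies the assumptions of Lemma \ref{moment} uniformly. So it contributes $\lessapprox\lambda\tau(N/\lambda)^{1/2}$.

For a term of the second sum, apply Lemma \ref{moment} at $\theta$ and at $\theta+\tau\mathbf e$. It contributes $\lesssim\lambda^{\eps_1}(N/\lambda)^{1/2}$ for every $\eps_1>0$.

Both sums are geometric, and each is $\lessapprox(N\tau/H)^{1/2}$.
\end{proof}

The next lemma says that separated points give almost orthogonal terms.

\begin{lemma}\label{orth}
Let $0<r\le1$. Let $W$ be a smooth function supported in a fixed bounded subset of $\R^{2s+1}$, with $|\nabla^LW|\lesssim r^{-L}$. If $x,x'\in K$ and $|x-x'|\ge H^2\tau/r$, then for all $y,y'$,
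\[
\int\zeta(y-\varphi_\theta(x))\,\zeta(y'-\varphi_\theta(x'))\,W(\theta)\,d\theta=O(N^{-10}).
\]
\end{lemma}
\begin{proof}
Let $\mathbf u=(x'-x)/|x'-x|$. Integrate first along lines in the direction $(a,b,c)=(-\mathbf u\cdot x,\mathbf u,0)$. On such a line $\varphi_\theta(x)$ is constant, and $\varphi_\theta(x')$ changes at the rate $|x-x'|$. So the second factor is supported on an interval of length $O(r/H)$, and it annihilates polynomials of degree less than $L$. Taylor expansion of $W$ gives the bound $O(H^{-L})$.
\end{proof}

From now on $r=\delta^{1/2}$. Fix a smooth even probability density supported in the unit ball of $\R^{2s+1}$, and let $W_r$ be the probability density obtained by rescaling it to the ball of radius $r$.

\begin{lemma}\label{local}
There is a constant $A_0>0$ such that $\big(\sum_QX_Q^2\big)*W_r\ge A_0N\tau$ everywhere on $\Theta_0$.
\end{lemma}
\begin{proof}
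Fix $\theta_0\in\Theta_0$ and expand the squares into sums over pairs $n,n'$. By (\ref{scales}), $H^2\tau/r\le N^{-1/d}$. So by Lemma \ref{orth}, the pairs with $|x_n-x_{n'}|>N^{-1/d}$ contribute $O(N^{-1})$ in total. Any other contributing pair has $|z_n-z_{n'}|\lesssim N^{-1/d}$ and lies within $O(r)$ of the graph of $\varphi_{\theta_0}$. By (\ref{balls}), there are $\lessapprox Nr$ such pairs.

When $\theta$ has density $W_r(\cdot-\theta_0)$, the variable $y_n-\varphi_\theta(x_n)$ has density $O(1/r)$. By (\ref{zeta}) and the Cauchy-Schwarz inequality, replacing $\zeta$ by $\one_{(0,\tau]}$ changes the term of a pair by $O(H^{-1/2}\tau/r)$. After this replacement, the term is $w_Q(x_n)w_Q(x_{n'})$ times a nonnegative number of size $O(\tau/r)$. Since
\[
w_Q(x_n)w_Q(x_{n'})\ge-O(N^{-1/d}/\delta)\ge-O(H^{-1}),
\]
we may drop the pairs with $n\ne n'$. The total loss in these two steps is $\lessapprox N\tau H^{-1/2}=o(N\tau)$.

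What remains is $\sum_{n\in\mathcal P}\Phi(z_n)$, where
\[
\Phi(x,y)=\sum_Qw_Q(x)^2\int\one_{(0,\tau]}(y-\varphi_\theta(x))\,W_r(\theta-\theta_0)\,d\theta.
\]
We have $\int\Phi\,dm\gtrsim\tau\int w^2$. Use $y-\varphi_\theta(x)$ as an integration variable in place of $a$. This shows that the derivatives of $\Phi$ of order at most $d$ are $O(\tau r^{-1}\delta^{-d})$. Its support has volume $O(r)$. So Lemma \ref{KH} gives $|\int\Phi\,d\nu|\lessapprox\tau\delta^{-d}=o(N\tau)$, and the claim follows.
\end{proof}

To turn this bound on local averages into a pointwise bound, we need a fourth moment. Points can line up along a tangent plane of the surface, as they do in a lattice. We first remove such points, separately for each slope.

\begin{lemma}\label{split}
On $\Theta_1$ we can write $X_Q=X_Q'+X_Q''$ with
\[
\sum_Q\|X_Q'\|_{L^4(\Theta_1)}^4\lessapprox H^{12d}\delta^s(N\tau)^2,\qquad\sum_Q\|X_Q''\|_{L^2(\Theta_1)}^2\lessapprox N\tau/H.
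\]
\end{lemma}
\begin{proof}
For each $Q$, partition $\Theta_1$ into the sets
\[
\Omega_{Q,\sigma}=\{\theta\in\Theta_1:\nabla\varphi_\theta(x_Q)\in\sigma+[0,\delta)^s\}.
\]
Here $\sigma$ runs over the $O(\delta^{-s})$ points of $\delta\mathbb Z^s$ in a fixed ball. With $A_1$ a large constant, call $n,n'\in\mathcal P$ \emph{$\sigma$-neighbors} if
\[
|x_n-x_{n'}|\le H^2\tau/\delta,\qquad|y_n-y_{n'}-\sigma\cdot(x_n-x_{n'})|\le A_1H^2\tau.
\]
By (\ref{balls}), each $n$ has $\lessapprox1$ such neighbors with $|x_n-x_{n'}|\le N^{-1/d}$. Let $M_\sigma(n)$ be the number of its other $\sigma$-neighbors.

Let $N^{-1/d}\le t\le H^2\tau/\delta$. A neighbor with $t<|x_n-x_{n'}|\le2t$ has $|z_n-z_{n'}|\lesssim t$, so there are $\lessapprox Nt^d$ candidates $n'$. For each candidate, $\sigma$ must lie in a slab of width $O(H^2\tau/t)$. Since $H^2\tau/t\ge\delta$, this allows $O(\delta^{-s}H^2\tau/t)$ values of $\sigma$. Summing over dyadic $t$ and using (\ref{scales}), we obtain
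\begin{equation}\label{crowd}
\delta^s\sum_\sigma M_\sigma(n)\lessapprox NH^2\tau\,(H^2\tau/\delta)^s\le H^{-d}.
\end{equation}
On $\Omega_{Q,\sigma}$, let $X_Q'$ consist of the terms of $X_Q$ with $M_\sigma(n)=0$, and let $X_Q''$ consist of the others.

{\em The second moment.} Majorize the indicator of $\Omega_{Q,\sigma}$ by a smooth $W$ with $0\le W\le1$ and $|\nabla^LW|\lesssim\delta^{-L}$, supported where $|\theta|\lesssim1$ and $|\nabla\varphi_\theta(x_Q)-\sigma|\lesssim\delta$. On this support, $\nabla\varphi_\theta=\sigma+O(\delta)$ throughout $Q$. Expand the square of the sum that defines $X_Q''$ on $\Omega_{Q,\sigma}$, and integrate against $W$.

A pair with $|x_n-x_{n'}|>H^2\tau/\delta$ gives $O(N^{-10})$ by Lemma \ref{orth}. Any other pair gives zero unless it is a pair of $\sigma$-neighbors, provided $A_1$ is large. A pair of neighbors gives $O(\tau\delta^s)$. To see this, integrate in $a$ using $\|\zeta\|_2^2\lesssim\tau$, and then integrate in $b$. An index with $M_\sigma(n)\geq1$ has $\lessapprox M_\sigma(n)$ neighbors in all. Therefore
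\[
\int_{\Omega_{Q,\sigma}}|X_Q''|^2\lessapprox\tau\delta^s\sum_{n\in\mathcal P,\ x_n\in Q}M_\sigma(n)+N^{-8}.
\]
Sum over $Q$ and $\sigma$, and use (\ref{crowd}).

{\em The fourth moment.} Put $\ell=\tau/(H^2\delta)$, $\lambda=1/(H\tau)$ and $\cD=\lambda^{-1}\partial_y$. Define a compactly supported $\Phi$ by
\[
\cD^s\Phi(x,y)=\sum_{n:\,M_\sigma(n)=0}w_Q(x_n)\,\rho\Big(\frac{x-x_n}\ell\Big)\,\zeta\big(y_n+\sigma\cdot(x-x_n)-y\big),
\]
taking the $s$-fold primitive of $\zeta$ in each term. For $j\le s$, each term of $\cD^j\Phi$ is $O(1)$ and has support of volume $O(\ell^sH\tau)$. If the supports of two terms meet, their indices are $\sigma$-neighbors. Since $M_\sigma(n)=0$, the overlap is $\lessapprox1$. Thus
\[
\|\cD^j\Phi\|_4^4\lessapprox N_Q\ell^sH\tau,\qquad N_Q=\#\{n\in\mathcal P:x_n\in Q\}.
\]

Let $\theta\in\Omega_{Q,\sigma}$. By (\ref{scales}), $\tau\le\delta^2$ and $\ell\le\delta$. Within distance $O(\ell)$ of a point $x_n\in Q$, the function $y_n+\sigma\cdot(x-x_n)-\varphi_\theta(x)$ has gradient $O(\delta)$ and bounded higher derivatives. By (\ref{zeta}), its composition with $\zeta$ has $L$th derivatives $O((H\delta/\tau)^L)$. As $\ell H\delta/\tau=1/H$, formula (\ref{taylor}) gives
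\[
X_Q'(\theta)=\ell^{-s}\cA\cD^s\Phi(\theta)+O(N^{-9}).
\]
By Lemma \ref{avg},
\[
\int_{\Omega_{Q,\sigma}}|X_Q'|^4\lessapprox\ell^{-3s}(H\tau)^{2s+1}N_Q+N^{-9}=H^{8s+1}\delta^{3s}\tau^{1-s}N_Q+N^{-9}.
\]
The sum over $Q$ and $\sigma$ is
\[
\lessapprox H^{8s+1}\delta^{2s}\tau^{1-s}N=H^{8s+1}\,\frac{\delta^s}{N\tau^d}\,\delta^s(N\tau)^2.
\]
By (\ref{scales}), this is at most $H^{12d}\delta^s(N\tau)^2$.
\end{proof}

We can now prove that the sum of squares stays close to its local averages. Curvature enters here a second time.

\begin{lemma}\label{conc}
Let $V=\sum_QX_Q^2$. Then $\|V-V*W_r\|_{L^1(\Theta_0)}\lessapprox N\tau/H$.
\end{lemma}
\begin{proof}
Fix $\chi\in C_c^\infty(\Theta_1)$ with $0\le\chi\le1$ and $\chi=1$ near $\Theta_0$. Put $U_Q=\chi X_Q^2$ and $U=\sum_QU_Q$. It suffices to prove the bound for $U$. Let $U_Q'$ be the restriction of $U_Q$ to the set where $|X_Q''|\le|X_Q'|$, and let $U_Q''=U_Q-U_Q'$. Then $U_Q'\le4|X_Q'|^2$ and $U_Q''\le4|X_Q''|^2$. By Lemma \ref{split} and the Cauchy-Schwarz inequality,
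\begin{equation}\label{UU}
\begin{gathered}
\sum_Q\|U_Q'\|_2^2\lessapprox H^{12d}\delta^s(N\tau)^2,\qquad\sum_Q\|U_Q''\|_1\lessapprox N\tau/H,\\
\|U\|_1\lessapprox H^{6d}N\tau.
\end{gathered}
\end{equation}

{\em Fourier supports.} Write $\varphi_\theta(x)=\theta\cdot\Gamma(x)$. By Fourier inversion for $\zeta$, the Fourier transform of $X_Q^2$ is a measure of total variation $O(N^2H^2)$. It is carried by the vectors
\[
\xi=t\,\Gamma(x)+t'\,\Gamma(x'),\qquad x,x'\in Q,\quad t,t'\in\R.
\]
For $q\in[0,1]$, let $\mathbf n_i(q)$ be the parameter vector for which $\varphi$ equals
\[
T_i(x_i)-T_i(q)-T_i'(q)(x_i-q).
\]
Let $\mathbf n_{i,Q}$ be its value at the $i$th coordinate of $x_Q$. Given $x,x'\in Q$, consider instead $T_i$ minus its linear interpolant at $x_i$ and $x_i'$, using the tangent if these coincide. Its parameter vector is orthogonal to $\Gamma(x)$ and $\Gamma(x')$, and it is within $O(\delta)$ of $\mathbf n_{i,Q}$. Hence
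\begin{equation}\label{support}
|\xi\cdot\mathbf n_{i,Q}|\lesssim\delta|\xi|\qquad(1\le i\le s)
\end{equation}
on the Fourier support of $X_Q^2$.

{\em Frequency decomposition.} Fix an even $\phi\in C_c^\infty(-2,2)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$. Let $\mu_0=\delta^{-1/4}$. Let $P_0$ be the Fourier multiplier $\phi(|\xi|/\mu_0)$. For $\mu=2\mu_0,4\mu_0,\dots$, let $P_\mu$ be the multiplier $\phi(|\xi|/\mu)-\phi(2|\xi|/\mu)$.

Convolution with $W_r$ changes the kernel of $P_0$ by $O(r\mu_0)$ in $L^1$. So $P_0U$ contributes $\lessapprox\delta^{1/4}H^{6d}N\tau$ to the norm we are estimating. Since $H/\tau\le N^{2/3}$, the rapid decay of $\widehat\zeta$ and $\widehat\chi$ shows that the terms with $\mu>N$ contribute $O(N^{-1})$ together.

For each of the remaining $O(\log N)$ values of $\mu$, define the multiplier
\[
P_{\mu,Q}(\xi)=P_\mu(\xi)\prod_{i=1}^s\phi\Big(\frac{\xi\cdot\mathbf n_{i,Q}}{\delta^{1/8}\mu}\Big).
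\]
Each factor is the Fourier transform of a measure of total variation $O(1)$. So $P_{\mu,Q}$ is uniformly bounded on $L^1$. By (\ref{support}), the set where $P_{\mu,Q}\ne P_\mu$ is at distance $\gtrsim\delta^{1/8}\mu\ge\delta^{-1/8}$ from the Fourier support of $X_Q^2$. Since $\widehat\chi$ decays rapidly, $\|(P_\mu-P_{\mu,Q})U_Q\|_\infty=O(N^{-10})$. Hence
\begin{equation}\label{pieces}
P_\mu U=\sum_QP_{\mu,Q}U_Q'+\sum_QP_{\mu,Q}U_Q''+O(N^{-9}).
\end{equation}
By (\ref{UU}), the second sum has $L^1$ norm $\lessapprox N\tau/H$.

{\em Overlap.} We claim that for each $\xi$ there are $O(\delta^{1/16-s})$ cubes $Q$ with $P_{\mu,Q}(\xi)\ne0$. We may assume that $|\xi|$ is comparable to $\mu$. Choose $i$ such that the components $(\xi_a,\xi_b,\xi_c)$ dual to $(a,b_i,c_i)$ form a vector of length $\gtrsim\mu$. Then
\[
\xi\cdot\mathbf n_i(q)=\xi_a\big(qT_i'(q)-T_i(q)\big)-\xi_bT_i'(q)+\xi_c,
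\]
and the derivative of this function is $T_i''(q)(\xi_aq-\xi_b)$.

If $|\xi_a|+|\xi_b|$ is less than a small constant times $\mu$, then $|\xi\cdot\mathbf n_i(q)|\gtrsim\mu$ on $[0,1]$, and no cube qualifies. Otherwise the function has at most two intervals of monotonicity. On any subinterval of one of them of length $l$, it varies by $\gtrsim\mu l^2$. So the set where $|\xi\cdot\mathbf n_i(q)|\le2\delta^{1/8}\mu$ lies in two intervals of length $O(\delta^{1/16})$. This restricts the $i$th coordinate of $x_Q$ and proves the claim.

By Plancherel's theorem, the claim and (\ref{UU}),
\[
\Big\|\sum_QP_{\mu,Q}U_Q'\Big\|_2^2\lesssim\delta^{1/16-s}\sum_Q\|U_Q'\|_2^2\lessapprox\delta^{1/16}H^{12d}(N\tau)^2.
\]
Convolution with $W_r$ does not increase the norms of the terms in (\ref{pieces}). Altogether,
\[
\|U-U*W_r\|_{L^1(\Theta_0)}\lessapprox\big(H^{-1}+\delta^{1/32}H^{6d}\big)N\tau.
\]
Since $H^{7d}\le\delta^{-7/250}\le\delta^{-1/32}$, the lemma follows.
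\end{proof}

{\em Proof of Theorem \ref{lower}.} Apply Markov's inequality to Lemmas \ref{replace} and \ref{conc}, and use Lemma \ref{local}. Outside a subset of $\Theta_0$ of measure $\lessapprox1/H$, we obtain $\sum X_Q^2\ge A_0N\tau/2$ and $\sum(Y_Q-X_Q)^2\le A_0N\tau/8$. By the triangle inequality, outside the same set,
\begin{equation}\label{incr}
\sum_Q\big(Z_Q(\theta+\tau\mathbf e)-Z_Q(\theta)\big)^2\ge A_0N\tau/8.
\end{equation}
Let
\[
\mathcal B=\Big\{\theta\in\Theta_0:\sum_QZ_Q(\theta)^2<A_0N\tau_1/32\Big\}.
\]
If both $\theta$ and $\theta+\tau\mathbf e$ lie in $\mathcal B$, then (\ref{incr}) fails. So $|\mathcal B\cap(\mathcal B-\tau\mathbf e)|\lessapprox1/H$ for every $\tau\in[\tau_1,H\tau_1]$.

Consider the translates $\mathcal B_j=\mathcal B+j\tau_1\mathbf e$ for $1\le j\le\lfloor\sqrt H\rfloor$. They lie in a fixed bounded set, so
\[
\lfloor\sqrt H\rfloor\,|\mathcal B|\le\Big|\bigcup_j\mathcal B_j\Big|+\sum_{i<j}|\mathcal B_i\cap\mathcal B_j|\lessapprox1.
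\]
Thus $|\mathcal B|\lessapprox H^{-1/2}$, which is $O(N^{-\eps'})$ for some $\eps'>0$.

Let $\theta\in\Theta_0\setminus\mathcal B$. Some $Q$ satisfies $Z_Q(\theta)^2\gtrsim\delta^sN\tau_1\ge\delta^dN^{1-1/d}$. On the other hand, (\ref{mean}) and the definition of $e_N$ give $|Z_Q(\theta)|\lesssim N\delta^{-k}e_N+1$. Therefore
\[
e_N\gtrsim\delta^{k+d/2}N^{-\gamma}\gtrsim N^{-\gamma-\eps/2},
\]
and the theorem follows. \endproof

\medskip
{\em Proof of Theorem \ref{main}(i).} Let $\mathcal E_N$ be the set in Theorem \ref{lower}. The Borel-Cantelli lemma handles the powers of two. Next, the series $\sum_NN^{\eps'/2-1}\one_{\mathcal E_N}(\theta)$ is integrable, hence finite almost everywhere. We may assume $\eps'<1$. Wherever the series is finite, the number of $N\le M$ with $\theta\in\mathcal E_N$ is $O(M^{1-\eps'/2})$. Let $\eps$ tend to zero along a sequence. The statement for $D_N$ follows from the case $k=s$ and (\ref{eD}). \endproof

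\medskip
This proof uses the acceptance function only on $J_0$, apart from the normalizing constant of the target. So part (i) also holds for any acceptance function that agrees with $h_\theta$ on $J_0$, including one with $\sup h=1$.

\subsection{The exceptional parameters}

Some parameters must be excluded from part (i). If $h$ is constant, the accepted points are the projection of the driver points in a box, and they have low discrepancy. The next result shows that part (ii) also has exceptions, and that it becomes false if the parameter $c$ is removed.

\begin{proposition}\label{flat}
There is a low-discrepancy sequence in $(0,1)^2$ with the following property. For the uniform proposal and every $h(u)=e^{a+bu}$ with $1\le b\le2$ and $a<-b$, we have $\limsup_{N\to\infty}N^{2/3}D_N>0$.
\end{proposition}
\begin{proof}
We use the three-dimensional case of a theorem of Aistleitner and Dick \cite[Theorem 1]{AD}. For every Borel probability measure $\mu$ on $[0,1]^3$ and every $n\geq2$, there are $n$ points whose count in each box $B$ is $n\mu(B)+O((\log n)^5)$, with an absolute constant.

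We build the sequence in stages $i=1,2,\dots$. Put $\lambda=2^i$ and $M=\lambda^2i^{12}$. Divide the range of the third coordinate into $4\lambda$ equal slots. Assign two consecutive slots to each integer $j\in(\lambda,3\lambda]$. On these two slots, give $\mu$ the densities
\[
1+\cos2\pi(\lambda\log v-ju)\qquad\text{and}\qquad1-\cos2\pi(\lambda\log v-ju).
\]
Take $4\lambda M$ points from the quoted theorem. Since $\mu$ has bounded density, we can perturb them into the open cube and make their third coordinates distinct, at a cost of $O(1)$ in the error. List them in order of the third coordinate, and then delete that coordinate.

Each cosine has integral $O(\lambda^{-2})$ over every rectangle, and the cosines of paired slots cancel. So every initial segment of the stage has counting error $O(i^{12})$ on rectangles. The concatenated sequence has star discrepancy $O(N^{-1}(\log N)^{13})$.

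Given $a$ and $b$, take $j=\lfloor\lambda b\rfloor+2$, and consider the first of its two slots. The function $h$ is monotone. So the region $\{u\le t,\ v\le h(u)\}$ lies between two unions of $\sqrt M$ rectangles whose areas differ by at most $1/\sqrt M$. Integrating the cosine in $v$, we find that the number of points of the slot in this region is
\[
M\int_0^th+\frac M{2\pi\lambda}\Sigma(t)+O(i^5\sqrt M),\qquad
\Sigma(t)=\int_0^th(u)\sin2\pi\big(\lambda a+(\lambda b-j)u\big)\,du.
\]
Across the slot, the quantity $\kappa(N)(F_{\kappa(N)}(t)-F(t))$ therefore changes by
\[
\frac{\lambda i^{12}}{2\pi}\big(\Sigma(t)-F(t)\Sigma(1)\big)+O(\lambda i^{11}).
\]
The sine is not constant, since $1\le j-\lambda b\le2$. By compactness in its phase and frequency, $\sup_t|\Sigma(t)-F(t)\Sigma(1)|$ is bounded below independently of $i$. So $ND_N\gtrsim\lambda i^{12}$ at one end of the slot, where $N\lesssim\lambda^3i^{12}$. This happens in every large stage.
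\end{proof}

\section{Applications}

Theorem \ref{main} applies to each realization of a randomized sequence that satisfies (\ref{ld}) almost surely. By Fubini's theorem, its conclusions then hold almost surely for almost every $\theta$. This includes the random-start Halton sequences \cite{WH} used in \cite{NO}.

\subsection{Generating beta and gamma distributions}

For the beta family, take $S=\log x$ and $T=\log(1-x)$ on $(0,1)$. Then $S'T''-S''T'=-x^{-2}(1-x)^{-2}$. For the gamma family, with shape and scale parameters, take $S=\log x$ and $T=x$ on $(0,\infty)$. Then $S'T''-S''T'=x^{-2}$. In both cases $f_0=1$, and the usual parameters together with $C$ are smooth coordinates on $\Theta$. Theorem \ref{main} gives the following.

\begin{corollary}
Fix a low-discrepancy sequence in $(0,1)^2$ and a positive $C^\infty$ proposal density. Consider the beta or the gamma family. For almost every choice of the two parameters and the envelope constant in $\Theta$, and every $\eps>0$, we have $D_N\ge N^{-3/4-\eps}$ outside a set of $N$ of density zero. If the targets and the proposal are truncated to a compact subinterval of the open support, then this bound still holds, and also $D_N\le N^{-3/4+\eps}$ for all large $N$.
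\end{corollary}

The particular generators tested in \cite{NO} change the proposal with the shape parameters and use a prescribed envelope constant. The corollary does not cover them.

\subsection{The Anderson-Darling statistic}

For $s=1$, the measure of fit reported in \cite{NO} is
\[
A_N^2=\kappa(N)\int\frac{(F_{\kappa(N)}-F)^2}{F(1-F)}\,dF.
\]
It is of order one for independent samples.

\begin{corollary}
Let $s=1$, and assume {\rm(A)} and {\rm(B)}. Take a low-discrepancy sequence with $\min(u_n,1-u_n)\gtrsim n^{-q}$ for some $q\geq1$, such as the Halton sequence. For almost every $\theta\in\Theta$ and every $\eps>0$, we have $A_N^2\le N^{-1/2+\eps}$ for all large $N$, and $A_N^2\ge N^{-1/2-\eps}$ outside a set of $N$ of density zero.
\end{corollary}
\begin{proof}
By (\ref{eD}) with $k=1$ and the Cauchy-Schwarz inequality, $A_N^2\gtrsim Ne_N^2$. Since $h_\theta$ is bounded below, every accepted point has $\min(F,1-F)\gtrsim N^{-q}$. The part of the integral in this range is $O(D_N^2\log N)$. The two tails contain no points and contribute $O(N^{-2q})$. Now apply Theorem \ref{main} with $\gamma=3/4$.
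\end{proof}

For comparison, the QMC acceptance-rejection values in \cite{NO} lie between $2\cdot10^{-4}$ and $3\cdot10^{-3}$, for samples of size $10^5$ and $10^6$.

\subsection{Average error under the Wiener sheet measure}

Wang and Hickernell \cite{WH} proved that the variance of the random-start Halton rule, averaged over integrands drawn from the Wiener sheet measure, is $O(N^{-2}(\log N)^{2s})$. The question in \cite{NO} arose because this bound could not be transferred to the accepted points. Let $\mathcal V_N$ be the squared integration error of the accepted points, averaged over the same measure.

\begin{corollary}
Let $J=(0,1)^s$, assume {\rm(A)} and {\rm(B)}, and fix a low-discrepancy sequence. For almost every $\theta\in\Theta$ and every $\eps>0$,
\[
N^{-1-1/d-\eps}\le\mathcal V_N\le N^{-1-1/d+\eps}
\]
for all $N$ outside a set of density zero, and for all large powers of two.
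\end{corollary}
\begin{proof}
Let $\mu$ be the empirical measure of the accepted points minus the target measure. The Wiener sheet has covariance $\prod\min(x_i,x_i')$. This gives Wo\'zniakowski's identity \cite{woz}
\[
\mathcal V_N=\int_{[0,1]^s}\mu([t,1])^2\,dt.
\]
The right side is at most $4^sD_N^2$. Integration by parts shows that it is at least $e_N^2$ when $k=s$. Apply Theorem \ref{main}.
\end{proof}

For a random-start Halton sequence and almost every $\theta$, the lower bound holds with probability tending to one along the powers of two. So the bound $O(N^{-2}(\log N)^{2s})$ also fails after averaging over the random start.

\section{Conclusions}

For the families (\ref{family}), under assumptions (A) and (B), acceptance-rejection has the convergence exponent $\frac12+\frac1{2(s+1)}$ for every low-discrepancy sequence and almost every parameter. The method then beats Monte Carlo by a power of $N$ in every dimension, and it falls short of the low-discrepancy rate by a power of $N$. Changing the low-discrepancy sequence alters neither conclusion.

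Three questions remain open. We do not know whether the lower bound holds for all large $N$. Our upper bound does not cover the endpoint singularities of the untruncated beta and gamma densities. Finally, our method does not decide whether a given target is exceptional for a given sequence.

\end{document}
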